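# ITERATES OF PROXIMAL MAPS AND DEGREES OF MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S,T$ be Lipschitz, strongly monotone maps of a real Hilbert space with $T0=0$, and let $P(S,T)=(I+T^{-1}S)^{-1}$ be Luque's proximal map. Suppose that $S$ is $p$-cyclically monotone and $T$ is $q$-cyclically monotone. We determine the pairs $(p,q)$ that force the iterates of $P(S,T)$ to converge, in every Hilbert space, to the zero of $S$. If one of the two maps is affine, the condition is $1/p+1/q\le 1/2$. If both may be nonlinear, the condition is $p=\infty$ or $q=\infty$. Indeed, for all finite $p,q$ there is a smooth pair, on a Euclidean space of dimension depending on $p,q$, with a nonconstant attracting periodic orbit. When $T$ is linear and $1/p+1/q<1/2$, the steps of the iteration are square summable for every maximal monotone, $p$-cyclically monotone $S$ that has a zero.

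**Key words.** Proximal maps, cyclic monotonicity, nonsymmetric preconditioning, stability multipliers, periodic orbits.

**Classifications.** MSC 47H05, 47J25, 65K15, 93D10.

## 1. Introduction

This paper concerns the iterates of the proximal map that Luque (1986) attached to the convolution $S\,\square\,T=(S^{-1}+T^{-1})^{-1}$. For a real Hilbert space $H$ and $S,T:H\to2^H$, this map is

$$P(S,T)x=\{u\in H\mid Su\cap T(x-u)\neq\emptyset\}.$$

When $T0=\{0\}$ its fixed points are the zeros of $S$ (ibid., prop. 2.11). One may therefore look for a zero by the iteration

$$x_k\in P(S,T)x_{k-1}\qquad(k\ge1).\tag{1.1}$$

Luque grades monotone maps by the length of the cycles on which they satisfy the inequality of cyclic monotonicity, and shows that convolution respects the grading (ibid., th. 4.2). He also observes that $P(S,T)$ is built from a composition of monotone maps, to which monotone theory does not apply. We ask what the grading says about $P(S,T)$: which degrees of monotonicity of $S$ and $T$ make (1.1) converge?

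Call a map *$p$-cyclic* if the inequality holds on cycles of $p$ points, $2\le p\le\infty$. Consider all Hilbert spaces and all Lipschitz, strongly monotone $S,T:H\to H$ such that $T0=0$, $S$ is $p$-cyclic and $T$ is $q$-cyclic. The answer has two parts.

(I) The iteration converges from every starting point, for all such pairs in which $S$ or $T$ is affine, iff $1/p+1/q\le1/2$.

(II) It converges from every starting point, for all such pairs, iff $p=\infty$ or $q=\infty$.

Section 2 fixes notation and recalls the known halves of these statements, necessity in (I) and sufficiency in (II). To our knowledge the other two halves are new.

Section 3 proves an inequality for sequences in the graph of a $p$-cyclic map. The finite equality cases in (I) are $(3,6),(4,4),(6,3)$, the pairs that index the regular tilings of the plane. Correspondingly, we extend the sequence to a discrete harmonic function on a half-plane and add the cycle inequalities of an array of triangles, squares or hexagons.

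Section 4 deduces sufficiency in (I), with a geometric rate when $p,q$ are finite. For linear $T$, the map $S$ may be multivalued. If moreover $1/p+1/q<1/2$, the steps are square summable even when $S$ is not strongly monotone.

Section 5 constructs the periodic orbits that give necessity in (II). The dimension of the examples depends on $p,q$, and we do not determine the analogue of (II) in a fixed dimension.

The iteration (1.1) goes back to Luque (1984), who treated maps $T$ that preserve directions. The case $T=I$ is the proximal point algorithm (Rockafellar 1976). The closest later work is that of Laude and Patrinos (2023), who obtain subsequential convergence in Euclidean space when $T$ is the gradient of a Legendre function. They also report Luque's observation that two rotations can make (1.1) fail (ibid., §4.1.1). For linear $T$ one has $P(S,T)=(S+T)^{-1}T$, a warped resolvent in the sense of Bùi and Combettes (2020). Their convergence theorem (th. 4.2), like that of Giselsson (2021), allows a nonsymmetric $T$ but follows each resolvent step by a projection. Their proposition 3.11 applies to the uncorrected map, under conditions on the sizes of the operators. Our condition involves no sizes and needs no correction.

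The method of sections 3 and 4 belongs to the multiplier theory of Zames and Falb (1968) and Willems and Brockett (1968). For vector nonlinearities, the general multipliers of that theory require a gradient (Safonov and Kulkarni 2000). The multipliers built here require only the inequality on short cycles. Statement (I) resembles a small phase theorem (Chen et al. 2020), with $\pi/p$ in the role of the phase of a nonlinear $p$-cyclic map. The continuation in lemma 4.2 is that of Megretski and Rantzer (1997). Periodic orbits have been obtained from circulant matrices and convex interpolation, for another iteration, by Goujaud, Taylor and Dieuleveut (2023). We use that device at the end of section 5.

## 2. Cyclic monotonicity and proximal maps

For $2\le p<\infty$, a map $S:H\to2^H$ is $p$-cyclic iff

$$\sum_{i=1}^p\langle y_i,x_i-x_{i+1}\rangle\ge0\qquad\text{whenever }y_i\in Sx_i,\quad x_{p+1}=x_1.$$

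This is Luque's class $M^{p-1}$. Points may be repeated, so the classes decrease with $p$. A map is $\infty$-cyclic iff it is $p$-cyclic for all finite $p$. Subdifferentials of convex functions are $\infty$-cyclic.

Each class is stable under sums, positive multiples, translations of the graph and inversion, hence under convolution. It is also stable under $S\mapsto L^*SL$ for bounded linear $L$, and under mollification of Lipschitz maps of $\mathbb R^d$. For the standard facts on monotone maps used below, see Bauschke and Combettes (2017).

We call $S:H\to H$ *regular* if it is Lipschitz and strongly monotone, and denote the two moduli by $\lambda(S)$ and $\mu(S)$. A regular map is a bijection with a regular inverse. A *kernel* is a regular map $T$ with $T0=0$.

Let $S$ be maximal monotone and $T$ a kernel. Then $u\mapsto Su-T(x-u)$ is maximal monotone and strongly monotone, so $P(S,T)$ is everywhere defined and single-valued. Along an orbit of (1.1) we write

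$$d_k=x_{k-1}-x_k,\qquad y_k=Td_k\in Sx_k.$$

We use the following theorem of Asplund (1970). For $3\le p<\infty$, a bounded linear map $L$ is $p$-cyclic iff

$$|\operatorname{Im}\langle Lu,u\rangle|\le\tan(\pi/p)\operatorname{Re}\langle Lu,u\rangle\tag{2.1}$$

for all $u$ in the complexification $H_{\mathbb C}$. In particular, multiplication by $z\ne0$ on $\mathbb R^2=\mathbb C$ is $p$-cyclic iff $|\arg z|\le\pi/p$. The last statement also holds for $p=2$.

The next proposition is essentially known. Its proof is included for completeness.

**Proposition 2.1.** (1) Let $S$ be regular and $T$ a kernel. If one of them is $\infty$-cyclic, every orbit of $P(S,T)$ converges to the zero of $S$.

(2) If $1/p+1/q>1/2$, there are regular linear maps $S,T$ of $\mathbb R^2$, respectively $p$-cyclic and $q$-cyclic, for which every nonzero orbit is unbounded.

*Proof.* (1) A regular $\infty$-cyclic map is the gradient of a strongly convex function, and such a function is bounded below. If $S=\nabla f$, then

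$$f(x_{k-1})-f(x_k)\ge\langle y_k,d_k\rangle\ge\mu(T)|d_k|^2.$$

If $T^{-1}=\nabla g$, then for $k\ge2$

$$g(y_{k-1})-g(y_k)\ge\langle d_k,y_{k-1}-y_k\rangle\ge\mu(S)|d_k|^2.$$

In both cases $d_k\to0$. Hence $x_k=S^{-1}Td_k\to S^{-1}0$.

(2) Choose $0<\phi<\pi/p$ and $0<\psi<\pi/q$ with $\phi+\psi>\pi/2$. Let $S,T$ be multiplication by $\varepsilon e^{\mathrm i\phi}$ and $e^{-\mathrm i\psi}$. Then $P(S,T)$ is multiplication by $(1+\varepsilon e^{\mathrm i(\phi+\psi)})^{-1}$, whose modulus exceeds $1$ for small $\varepsilon>0$. QED

## 3. Inequalities for sequences

Let $\ell^2=\ell^2(\mathbb Z;H)$, with norm $\|\cdot\|$. Put $(Zx)_k=x_{k-1}$ and $D=I-Z$. A Lipschitz map $F:H\to H$ with $F0=0$ acts on $\ell^2$ term by term.

Only $3\le p\le7$ will be needed. Define $\alpha,\beta$ and $c_p=(\alpha-\beta)/\sqrt{\alpha+\beta}$ by the table

| $p$ | $3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|
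| $\alpha$ | $2$ | $1$ | $5/3$ | $3$ | $19/5$ |
| $\beta$ | $1$ | $0$ | $0$ | $0$ | $0$ |
| $c_p$ | $1/\sqrt3$ | $1$ | $\sqrt{5/3}$ | $\sqrt3$ | $\sqrt{19/5}$ |

and let $E=\alpha(I-Z)+\beta(I-Z^{-1})$.

**Lemma 3.1.** Let $3\le p\le7$, and let $F:H\to H$ be Lipschitz and $p$-cyclic with $F0=0$. For all $x,x'\in\ell^2$,

$$\langle Fx,Ex+x-x'\rangle+\langle Fx',E^*x'+x'-x\rangle\ge0.\tag{3.1}$$

*Proof.* In the inequality of a cycle, an arrow $a\to b$ contributes $\langle Fa,a-b\rangle$. We add families of such inequalities indexed by $k\in\mathbb Z$, and group the arrows by their initial vertices. All the series converge absolutely. A vertex contributes nothing if two arrows leave it and it is the midpoint of their ends.

For $p=3$, put $m_k=(x_k+x'_{k-1})/2$ and use the triangles

$$x_k\to x_{k-1}\to m_k\to x_k,\qquad x'_{k-1}\to x'_k\to m_k\to x'_{k-1}.$$

The vertex $m_k$ contributes nothing. The vectors paired with $Fx_k$ and $Fx'_k$ are

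$$2x_k-x_{k-1}-m_{k+1}=\tfrac12(Ex+x-x')_k,$$
$$2x'_k-x'_{k+1}-m_k=\tfrac12(E^*x'+x'-x)_k.$$

This gives (3.1).

For $p\ge4$, write $p-2=i+j$ with $i,j\ge1$ and $|i-j|\le1$. Divide the segment from $x_k$ to $x'_{k+1}$ into $i$ equal parts, by points $m_k^0=x_k,\dots,m_k^i=x'_{k+1}$. Consider the two paths of $i$ arrows

$$\mathcal U_k^i:\ x_k\to m_{k-1}^1\to\dots\to m_{k-1}^i=x'_k,\qquad 
\mathcal D_k^i:\ x'_k\to m_k^{i-1}\to\dots\to m_k^0=x_k.$$

Define $\mathcal U_k^j,\mathcal D_k^j$ in the same way from a division into $j$ parts. The arrow $x_k\to x_{k-1}$, followed by $\mathcal U_{k-1}^i$, the arrow $x'_{k-1}\to x'_k$ and $\mathcal D_k^j$, is a cycle of $p$ arrows. Add these cycles and those obtained by exchanging $i$ and $j$.

From each interior division point there is one arrow to each of its neighbours, so it contributes nothing. With $\theta=1/i+1/j$, the vectors paired with $Fx_k$ and $Fx'_k$ are

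$$(4-\theta)(x_k-x_{k-1})+\theta(x_k-x'_k),\qquad(4-\theta)(x'_k-x'_{k+1})+\theta(x'_k-x_k).$$

Since $4/\theta-1=\alpha$, division by $\theta$ gives (3.1). QED

Under the Fourier transform, $Z$ has symbol $\zeta=e^{-\mathrm it}$, $0<t<2\pi$. Write

$$1-\zeta=se^{\mathrm i\varphi},\qquad|\varphi|<\pi/2,\qquad s=2\cos\varphi\in(0,2].$$

The symbol of $E+E^*$ is $(\alpha+\beta)s^2$. Let $r=r(t)\in(0,1)$ solve

$$r+r^{-1}-2=(\alpha+\beta)s^2.\tag{3.2}$$

As $r(t)=r(2\pi-t)$, this is the symbol of an operator $R$ on the real space $\ell^2$. Put

$$M_p=E+I-R.$$

**Theorem 3.2.** Under the assumptions of lemma 3.1, for all $x\in\ell^2$,

$$\langle Fx,M_px\rangle\ge0,\qquad\langle Fx,M_p^*x\rangle\ge0.$$

*Proof.* Equation (3.2) says that $(E^*+I)R-I=-M_pR$. Thus (3.1), with $x'=Rx$, reads

$$\langle Fx,M_px\rangle\ge\langle FRx,M_pRx\rangle.$$

Iterate this inequality. By dominated convergence $R^lx\to0$ in $\ell^2$, so the right sides tend to zero. This proves the first assertion. The reversal $k\mapsto-k$ commutes with $F$ and conjugates $M_p$ to $M_p^*$, which proves the second. QED

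By (3.2), $1-r=s\sqrt{(\alpha+\beta)r}$. Also $(1-\bar\zeta)/(1-\zeta)=-1+se^{-\mathrm i\varphi}$. Hence the symbol of $M_p$ is $(1-\zeta)W_p$, where

$$W_p=\alpha-\beta+be^{-\mathrm i\varphi},\qquad b=\beta s+\sqrt{(\alpha+\beta)r}.\tag{3.3}$$

In particular $\operatorname{Re}W_p\ge1$ and $|W_p|\le6$.

**Proposition 3.3.** Let $L$ be linear, regular and $q$-cyclic. Let $u\in H_{\mathbb C}$, and let $V$ be $W_p$ or $\overline{W_p}$.

(1) If $(p,q)$ is $(3,6)$, $(4,4)$ or $(6,3)$, then $\operatorname{Re}(V\langle Lu,u\rangle)\ge\frac s4\mu(L)|u|^2$.

(2) If $(p,q)$ is $(3,7)$, $(4,5)$, $(5,4)$ or $(7,3)$, then $\operatorname{Re}(V\langle Lu,u\rangle)\ge\frac1{10}\mu(L)|u|^2$.

*Proof.* By (3.3),

$$\operatorname{Re}V-c_p|\operatorname{Im}V|\ge\alpha-\beta+b(s/2-c_p).$$

The right side is affine in $b$, and $0\le b\le\beta s+\sqrt{\alpha+\beta}$. At the lower endpoint it is at least $1$. At the upper endpoint it is at least $s(\frac12\sqrt{\alpha+\beta}-\beta c_p)$, which is at least $s/4$ for each column of the table. Therefore

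$$\operatorname{Re}V-c_p|\operatorname{Im}V|\ge s/4.\tag{3.4}$$

By (2.1),

$$\operatorname{Re}(V\langle Lu,u\rangle)\ge\big(\operatorname{Re}V-\tan(\pi/q)|\operatorname{Im}V|\big)\operatorname{Re}\langle Lu,u\rangle.$$

In case (1), $\tan(\pi/q)=c_p$ and (3.4) applies directly. In case (2), $\tan(\pi/q)\le\frac9{10}c_p$, so (3.4) shows that the bracket is at least $\frac1{10}\operatorname{Re}V\ge\frac1{10}$. QED

Every pair $p,q\ge3$ with $1/p+1/q\le1/2$ dominates, coordinate by coordinate, one of the pairs in (1). If the inequality is strict, it dominates one of those in (2).

## 4. Convergence theorems

In the next two lemmas $p,q$ are finite and $1/p+1/q\le1/2$. The maps $S,T$ are regular and vanish at $0$, $S$ is $p$-cyclic, $T$ is $q$-cyclic, and one of them is linear. Fix $0<\mu\le\min\{\mu(S),\mu(T)\}$.

The map $\tilde Td=-T(-d)$ is a $q$-cyclic kernel with the same moduli as $T$. For any sequence $x$, define

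$$Gx=Sx+\tilde TDx.$$

**Lemma 4.1.** There is a constant $C$, depending only on $\mu$ and $\lambda(T)$, such that $\|x\|\le C\|Gx\|$ for all $x\in\ell^2$.

*Proof.* We may assume that $(p,q)$ is one of the pairs in proposition 3.3(1). Then so is $(q,p)$. Put $w=Gx$. The integrals below are with respect to $dt/2\pi$.

If $T$ is linear, apply theorem 3.2 to $S$, and then Plancherel's theorem and proposition 3.3(1) to $T$. This gives

$$\langle w,M_px\rangle\ge\langle TDx,M_px\rangle\ge\frac\mu4\int s^3|\hat x|^2.$$

If $S$ is linear, apply theorem 3.2 to $\tilde T$ and the sequence $Dx$. The symbol of $M_q^*D$ is $s^2\overline{W_q}$, so in the same way

$$\langle w,M_q^*Dx\rangle\ge\langle Sx,M_q^*Dx\rangle\ge\frac\mu4\int s^3|\hat x|^2.$$

Both $M_p$ and $M_q^*D$ have norm at most $24$, and $s\le2$. In either case, therefore,

$$\mu\|D^2x\|^2\le192\,\|w\|\,\|x\|.$$

The Cauchy–Schwarz inequality gives $\|Dx\|^2\le\|x\|\,\|D^2x\|$. Consequently

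$$\mu\|x\|\le\|Sx\|\le\|w\|+\lambda(T)\|Dx\|\le\|w\|+\lambda(T)(192/\mu)^{1/4}\|w\|^{1/4}\|x\|^{3/4}.$$

Young's inequality completes the proof. QED

Call a sequence *one-sided* if it vanishes for $k\le0$.

**Lemma 4.2.** If $x$ is one-sided and $Gx\in\ell^2$, then $x\in\ell^2$.

*Proof.* For $\tau\ge0$ let $G_\tau=G+\tau I$. This corresponds to replacing $S$ by $S+\tau I$, so lemma 4.1 holds for all $G_\tau$ with the same $C$. Call $\tau$ *good* if the present lemma holds for $G_\tau$. Let $\|\cdot\|_K$ be the $\ell^2$ norm over $1\le k\le K$. For one-sided $x$,

$$\|G_\tau x\|_K\ge(\tau-2\lambda(T))\|x\|_K.$$

Hence all large $\tau$ are good.

For one-sided $w$, the equation $G_\tau x=w$ has exactly one one-sided solution. Indeed, it determines $x_k$ from $x_{k-1}$ and $w_k$ by the inversion of a regular map. In particular $x_1,\dots,x_K$ depend only on $w_1,\dots,w_K$.

Let $\tau$ be good and let $x$ be any one-sided sequence. Replace the terms of $G_\tau x$ with $k>K$ by zero. The corresponding solution lies in $\ell^2$ and agrees with $x$ up to $K$. Lemma 4.1 then gives $\|x\|_K\le C\|G_\tau x\|_K$. It follows that

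$$\|x\|_K\le2C\|G_{\tau'}x\|_K\qquad\text{if }|\tau'-\tau|\le1/(2C).$$

Thus every such $\tau'\ge0$ is good. After finitely many steps we reach $\tau=0$. QED

**Theorem 4.3.** Let $p,q$ be finite with $1/p+1/q\le1/2$. Let $S$ be maximal monotone, $p$-cyclic, and strongly monotone with constant $\mu_0>0$, and let $x^*$ be its zero. Let $T$ be a $q$-cyclic kernel. Assume that $T$ is linear, or that $S:H\to H$ is continuous and affine. Then every orbit of $P(S,T)$ satisfies

$$|x_k-x^*|\le C'\vartheta^k|x_0-x^*|,$$

where $C'$ and $\vartheta<1$ depend only on $\mu_0$, $\mu(T)$ and $\lambda(T)$.

*Proof.* Translate so that $x^*=0$, and suppose first that $S$ is regular. Let $\bar x$ be the one-sided sequence with terms $x_1,x_2,\dots$. By (1.1), $G\bar x$ vanishes except at $k=1$, where it equals $\tilde Tx_1-\tilde T(x_1-x_0)$. Hence

$$\|G\bar x\|\le\lambda(T)|x_0|.\tag{4.1}$$

Lemmas 4.2 and 4.1 give

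$$\sum_{k\ge0}|x_k|^2\le C_1|x_0|^2,\qquad C_1=1+C^2\lambda(T)^2.\tag{4.2}$$

If $S$ is not regular, then $T$ is linear. Put

$$S^\varepsilon=(S\,\square\,\varepsilon^{-1}I)+\varepsilon I.$$

This map is regular and $p$-cyclic, vanishes at $0$, and has $\mu(S^\varepsilon)\ge\mu_0/(1+\varepsilon\mu_0)$. So (4.2) holds for $S^\varepsilon$ with one constant for all $\varepsilon\le1/\mu_0$.

Let $u=P(S,T)x$ and $y=T(x-u)$. Then $(S\,\square\,\varepsilon^{-1}I)(u+\varepsilon y)=y$, whence

$$(S^\varepsilon+T)(u+\varepsilon y)=Tx+O(\varepsilon).$$

The maps $(S^\varepsilon+T)^{-1}$ have Lipschitz constant at most $1/\mu(T)$. Therefore the maps $P(S^\varepsilon,T)$ are uniformly Lipschitz and converge pointwise to $P(S,T)$. Each iterate converges as well, and (4.2) passes to the limit.

Finally let $v_k=\sum_{j\ge k}|x_j|^2$. Applying (4.2) to the orbit of $x_k$ gives $v_{k+1}=v_k-|x_k|^2\le(1-1/C_1)v_k$. Since $|x_k|^2\le v_k$, the theorem follows. QED

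**Theorem 4.4.** Let $1/p+1/q<1/2$. Let $S$ be maximal monotone and $p$-cyclic with a zero $x^*$, and let $T$ be a linear $q$-cyclic kernel. Every orbit of $P(S,T)$ satisfies

$$\sum_{k\ge1}|x_{k+1}-x_k|^2\le\Big(\frac{60\,\lambda(T)}{\mu(T)}\Big)^2|x_0-x^*|^2.$$

In particular $y_k\to0$, and every weak sequential cluster point of the orbit is a zero of $S$. If $H$ is finite-dimensional and $S^{-1}0$ is bounded, the distance from $x_k$ to $S^{-1}0$ tends to zero.

*Proof.* We may assume that $x^*=0$ and that $(p,q)$ is one of the pairs in proposition 3.3(2). The convergence of $P(S^\varepsilon,T)$ in the preceding proof did not use strong monotonicity of $S$. It therefore suffices to prove the estimate for regular $S$.

In that case $\bar x\in\ell^2$ by theorem 4.3. Proposition 3.3(2), theorem 3.2 and (4.1) give

$$\frac{\mu(T)}{10}\|D\bar x\|^2\le\langle TD\bar x,M_p\bar x\rangle\le\langle G\bar x,M_p\bar x\rangle\le6\lambda(T)|x_0|\,\|D\bar x\|.$$

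This proves the estimate, and $y_k=Td_k\to0$. The assertion on cluster points follows because the graph of $S$ is sequentially weak–strong closed. Under the last hypotheses $S^{-1}$ is locally bounded at $0$, so the orbit is bounded and approaches $S^{-1}0$. QED

Both theorems apply to $aT$ in place of $T$ for every $a>0$, so there is no restriction on the step size.

## 5. Periodic orbits

We now show that one of the maps must be affine in theorem 4.3, however large $p$ and $q$ are. We first construct a $p$-cyclic map of a rectangle and a closed walk in its graph. We then symmetrize over the shifts of the walk and correct the result by convex gradients.

The notation of this section is independent of that of sections 3 and 4. Fix an integer $p\ge3$. For an integer $n\ge3$ put

$$\sigma=\frac1{16p^3},\qquad U=e^{\sigma(n-2)/2},\qquad\omega=\frac{2\pi}{13pn},\qquad v=\frac{16pn^2}{\omega}.$$

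Since $U$ grows exponentially in $n$ and $v$ polynomially, we can fix $n$ so that

$$U>12(n^2+v).\tag{5.1}$$

For $\rho>1$ let $\gamma=\sigma/\log\rho$ and $Q=[0,U]\times[\rho^{2-n},1]$. Define $\Phi:Q\to\mathbb R^2$ by

$$\Phi(u,h)=\Big(uh^\gamma,\ -\frac\gamma2u^2h^{\gamma-1}-\frac1{\rho h}\Big).$$

**Lemma 5.1.** If $\rho$ is large enough, $\Phi$ is $p$-cyclic on $Q$.

*Proof.* Take $\rho\ge p+2pU^2$ so large that $\gamma\le1/(64p^5)$. For a cycle of $p$ points $(u_i,h_i)$, put $w_i=h_i^\gamma\le1$ and $t_i=h_{i+1}/h_i$. The cycle sum is

$$\Sigma+\frac1\rho\sum_i(t_i-1),\qquad\text{where}\quad\Sigma=\sum_i\Big(w_iu_i(u_i-u_{i+1})+\frac\gamma2w_iu_i^2(t_i-1)\Big).$$

We have $\Sigma\ge-2pU^2$. Also $\sum(t_i-1)\ge0$, because $\prod t_i=1$. If some $t_i\ge\rho^2$, the cycle sum is at least $\rho-p-2pU^2\ge0$. So we may assume that $l=\max_i\log t_i$ lies in $[0,2\log\rho]$, and it suffices to prove $\Sigma\ge0$.

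Divide all the $w_i$ by their minimum, which does not affect the sign of $\Sigma$. Since $\gamma l\le2\sigma$, we then have

$$1\le w_i\le e^{p\gamma l}\le1+2p\gamma l.$$

Put $b(t)=\gamma(t-1)-(t^\gamma-1)$, which is nonnegative by concavity of $t^\gamma$. Summation by parts gives

$$2\Sigma=\sum_iw_i(u_i-u_{i+1})^2+\sum_iu_i^2(w_{i+1}-w_{i-1})+\sum_iw_iu_i^2b(t_i).$$

Let $V=\max u_i$ and $o=V-\min u_i$. The first sum is at least $o^2/p$. In the second, $u_i^2$ may be replaced by $u_i^2-V^2$, whose modulus is at most $2Vo$. So the second sum is at least $-4p^2\gamma lVo$. The third is nonnegative.

If $o\ge V/2$, then $4p^2\gamma lVo\le16p^2\sigma o^2=o^2/p$, and $\Sigma\ge0$. Otherwise all $u_i\ge V/2$. Since

$$b(e^l)=\sum_{m\ge2}(\gamma-\gamma^m)\frac{l^m}{m!}\ge\frac{\gamma l^2}4,$$

we obtain

$$2\Sigma\ge\frac{o^2}p-4p^2\gamma\,o\,(Vl)+\frac\gamma{16}(Vl)^2.$$

This quadratic form is nonnegative because $\gamma\le1/(64p^5)$. QED

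Fix such a $\rho$, and define for $a\in\mathbb Z$

$$g(a)=v\big(1-\cos\omega a-p^{-1}\sin\omega a\big).$$

For $1\le a\le2n$ we have $\omega a\le1/p$. Hence $1-\cos\omega a\le\omega a/(2p)$ and $\sin\omega a\ge\frac34\omega a$. Thus

$$g(a)\le-4n^2\quad(1\le a\le2n),\qquad g(a)\le3v\quad(a\in\mathbb Z).\tag{5.2}$$

**Lemma 5.2.** There are a multiple $N$ of $13pn$ and an $N$-periodic sequence $(z_k)$ in $Q$ such that

$$f(a)=\sum_{k=1}^N\langle\Phi z_k,z_k-z_{k+a}\rangle,\qquad\kappa=-f(-1)$$

satisfy

$$f(a)+g(1)+\dots+g(a)<\kappa a\qquad(1\le a\le N-1).\tag{5.3}$$

*Proof.* We define a closed polygon, and then the time that the sequence spends at each vertex. Let

$$\xi_0=(1,1),\qquad\xi_l=(0,\rho^{1-l})\quad(1\le l<n),\qquad\xi_n=(U,\rho^{2-n}).$$

Choose a positive integer $m\ge\langle\Phi\xi_n-\Phi\xi_0,\xi_n-\xi_0\rangle$. Return from $\xi_n$ to $\xi_0$ along the straight segment in $m$ equal steps, through points $\xi_{n+1},\dots,\xi_\Lambda=\xi_0$, where $\Lambda=n+m$. Extend $(\xi_l)$ with period $\Lambda$ and put $\eta_l=\Phi\xi_l$. For $i\le j$ let

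$$\Delta(i,j)=\sum_{l=i+1}^j\langle\eta_i-\eta_l,\xi_{l-1}-\xi_l\rangle=\langle\eta_i,\xi_i-\xi_j\rangle+\sum_{l=i+1}^j\langle\eta_l,\xi_l-\xi_{l-1}\rangle.$$

The number $\langle\eta_l,\xi_l-\xi_{l-1}\rangle$ is $0$ for $l=1$, is $1-1/\rho$ for $1<l<n$, and is $U^2\rho^{\gamma(2-n)}=1$ for $l=n$. For $1\le i\le j\le n$ we have $\langle\eta_i,\xi_i-\xi_j\rangle\le0$. Also $\langle\eta_0,\xi_0-(u,h)\rangle\le1-u$ on $Q$. Hence

$$\Delta(i,j)\le n\quad(0\le i\le j\le n),\qquad\Delta(0,n)\le n-U\le-U/2.\tag{5.4}$$

For $n<l\le\Lambda$, the vector $\xi_l-\xi_0$ is a nonnegative multiple of $\xi_{l-1}-\xi_l=(\xi_n-\xi_0)/m$. Monotonicity of $\Phi$ shows that the terms of $\Delta(0,j)$ with these indices $l$ are nonpositive. It also gives $\Delta(i,i+1)\ge0$, and the sum of these numbers over the return segment telescopes. Therefore

$$\Delta(0,j)\le-U/2\quad(n\le j\le\Lambda),\qquad\sum_{i=n}^{\Lambda-1}\Delta(i,i+1)\le1.\tag{5.5}$$

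Let $K\ge1$ bound $|\Delta(i,j)|$ for $0\le j-i\le\Lambda$. Choose positive integers $\nu_1,\dots,\nu_\Lambda$ successively, with partial sums $t_j=\nu_1+\dots+\nu_j$ and $t_0=0$, so that

$$\nu_j=1\quad(j<n),\qquad\nu_j\ge Kt_{j-1}\quad(n\le j\le\Lambda).$$

By increasing $\nu_\Lambda$ we make $N=t_\Lambda$ a multiple of $13pn$. Note that $\nu_\Lambda\ge N/2$. Put $\iota(k)=j$ for $t_{j-1}<k\le t_j$, extend by $\iota(k+N)=\iota(k)+\Lambda$, and let $z_k=\xi_{\iota(k)}$. The second expression for $\Delta$ gives

$$f(a)-\kappa a=\sum_{-\nu_\Lambda<k\le t_{\Lambda-1}}\Delta(\iota(k),\iota(k+a)).$$

Fix $1\le a\le N-1$, and write $i=\iota(k)$, $j=\iota(k+a)$. The terms fall into four groups.

(a) $i=0$. Then $j\le\Lambda$. Terms with $j=0$ vanish, and those with $0<j<n$ contribute at most $n^2$ by (5.4). Each of the others is at most $-U/2$ by (5.5). If $a\ge2n$, their number is $\min\{a-n+1,\nu_\Lambda\}\ge a/2$.

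(b) $1\le i<n$ and $j\le n$. These terms contribute at most $n^2$ by (5.4).

(c) $i\ge n$ and $j\le i+1$. Terms with $j=i$ vanish. For each $i$, at most $a$ values of $k$ have $j=i+1$. By (5.5) the contribution is at most $a$.

(d) $i\ge1$ and $j>i'$, where $i'=\max\{i+1,n\}$. Then $a>\nu_{i'}\ge Kt_{i'-1}\ge Kk$, with $k\ge1$. There are at most $a/K$ such terms, so the contribution is at most $a$.

It follows that $f(a)-\kappa a\le3n^2a$ for all these $a$, and $f(a)-\kappa a\le(3n^2-U/4)a$ when $a\ge2n$. Together with (5.2) and (5.1), this proves (5.3). QED

**Lemma 5.3.** Let $y_j,w_j\in\mathbb R^N$, $1\le j\le N$, satisfy $\langle y_i,w_i-w_j\rangle>0$ for $i\ne j$. Then there is a $C^\infty$ convex function $\phi$ such that $\nabla\phi$ is regular and $\nabla\phi(y_j)=w_j$ for all $j$. If also $\langle y_j,w_j\rangle>0$ for all $j$, we can require $\nabla\phi(0)=0$.

*Proof.* For small $\varepsilon>0$, the vectors $w'_j=w_j-\varepsilon y_j$ satisfy the same inequalities. The convex function $\psi(y)=\max_j\langle y,w'_j\rangle$ then equals $\langle y,w'_i\rangle$ near $y_i$. Under the additional hypothesis, replace $\psi$ by $\max\{\psi,\varepsilon'\}$ with $0<\varepsilon'<\min_j\langle y_j,w'_j\rangle$. The new function is unchanged near each $y_i$ and constant near $0$. Mollify with a sufficiently small radius and add $\varepsilon|y|^2/2$. QED

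**Theorem 5.4.** For every finite $p\ge3$ there are an integer $N>1$ and regular, $p$-cyclic, $C^\infty$ maps $S,T:\mathbb R^N\to\mathbb R^N$ with $T0=0$, such that $P(S,T)$ has an attracting periodic orbit of $N$ distinct points.

*Proof.* Take $N,z_k,f,\kappa$ from lemma 5.2. Both $f$ and $g$ are $N$-periodic, $g(0)=0$, and the sum of $g$ over a period is $Nv$. Thus (5.3) with $a=N-1$ says that $v<\kappa$.

For small $\delta>0$, define an $N$-periodic function $c$ by $c(0)=0$, $c(N-1)=\delta-\kappa$, and

$$c(a)=(\kappa-2\delta)a-g(1)-\dots-g(a)\qquad(1\le a\le N-2).$$

Put $e(a)=c(a)-c(a-1)$. We claim that, for $a\not\equiv0\pmod N$,

$$c(a)>f(a),\qquad e(0)>v,\qquad e(0)-e(a)>g(a).\tag{5.6}$$

The first inequality follows from (5.3) and $f(N-1)=-\kappa$. The second holds because $e(0)=\kappa-\delta$. For the third, $e(0)-e(a)-g(a)$ equals $0$ at $a=0$ and $\delta$ for $1\le a\le N-2$. Its sum over a period is $N(\kappa-\delta-v)$. For small $\delta$ it is therefore positive at $a=N-1$ as well.

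Let $y_j$, $j\in\mathbb Z/N\mathbb Z$, be an orthonormal basis of $\mathbb R^N$. Define $x_j$ by $\langle y_i,x_j\rangle=-c(j-i)$, and let $d_j=x_{j-1}-x_j$. Then

$$\langle y_i,x_i-x_j\rangle=c(j-i),\qquad\langle y_i,d_j\rangle=e(j-i).\tag{5.7}$$

We shall find regular, $p$-cyclic, $C^\infty$ maps $A,B$ with

$$Ay_j=x_j,\qquad By_j=d_j,\qquad B0=0.\tag{5.8}$$

*Construction of $A$.* Let $\mathcal N_Q$ be the normal cone map of $Q$. The map $\Phi+\mathcal N_Q$ is $p$-cyclic by lemma 5.1. It is maximal monotone, since $\Phi$ is continuous and monotone on the closed convex set $Q$ (Rockafellar 1970, th. 3). Hence $(\Phi+\mathcal N_Q+\varepsilon I)^{-1}$ is a Lipschitz $p$-cyclic map defined on all of $\mathbb R^2$. It sends $\Phi z_k+\varepsilon z_k$ to $z_k$. Let $\Psi$ be a mollification of it, with uniform error at most $\varepsilon$.

Define linear maps $Y_k:\mathbb R^N\to\mathbb R^2$ by $Y_ky_i=\Phi z_{i+k}+\varepsilon z_{i+k}$, and put

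$$A_1=\sum_{k=1}^NY_k^*\Psi Y_k.$$

This map is smooth, Lipschitz and $p$-cyclic. As $\varepsilon\to0$,

$$\langle y_i,A_1y_i-A_1y_j\rangle\to f(j-i).$$

Fix $\varepsilon$ small. By (5.6) and (5.7), lemma 5.3 applies to $w_j=x_j-A_1y_j$. With the resulting $\phi$, take $A=A_1+\nabla\phi$.

*Construction of $B$.* Define the real linear map $Y:\mathbb R^N\to\mathbb C$ by $Yy_j=\exp(\mathrm i\omega j)$. Let $\Theta$ be multiplication by $v(1-\mathrm i/p)$, which is $p$-cyclic because $\arctan(1/p)\le\pi/p$. Then $B_1=Y^*\Theta Y$ is linear and $p$-cyclic, and

$$\langle y_i,B_1y_j\rangle=v-g(j-i).$$

By (5.6) and (5.7), the vectors $d_j-B_1y_j$ satisfy both hypotheses of lemma 5.3.

To make the orbit attracting, put

$$\chi(y)=\varepsilon_1\sum_j\big(\tau^2+|y-y_j|^2\big)^{1/2},\qquad B_2=\nabla\chi-\nabla\chi(0).$$

For every $\tau>0$, the map $B_2$ is smooth, Lipschitz, $\infty$-cyclic and bounded by $2N\varepsilon_1$. Its derivative at each $y_j$ is at least $(\varepsilon_1/\tau)I$. Choose $\varepsilon_1>0$ so small that $w_j=d_j-B_1y_j-B_2y_j$ satisfy both hypotheses of lemma 5.3 for every $\tau$. Then choose $\tau<\varepsilon_1/\lambda(A)$. With the function $\phi_1$ given by the lemma, take $B=B_1+B_2+\nabla\phi_1$. Now (5.8) holds.

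*The orbit.* The maps $S=A^{-1}$ and $T=B^{-1}$ are regular, $p$-cyclic and $C^\infty$, and $T0=0$. We have $P(S,T)=A(A+B)^{-1}$ and $(A+B)y_j=x_{j-1}$. Hence $P(S,T)x_{j-1}=x_j$. The points $x_j$ are distinct because the $Sx_j=y_j$ are.

The symmetric part of the derivative of $A+B$ at $y_j$ is at least $(\varepsilon_1/\tau)I$. So at every point of the orbit, the derivative of $P(S,T)$ has norm at most $\lambda(A)\tau/\varepsilon_1<1$. The orbit is therefore attracting. QED

For $p\ge4$, no linearization of this example reveals the failure of convergence. The derivative of $P(S,T)$ at any point is the proximal map of two regular linear $p$-cyclic maps, so its spectral radius is less than $1$ by theorem 4.3.

**Corollary 5.5.** Statements (I) and (II) of the introduction hold.

*Proof.* A convergent orbit can only converge to the zero of $S$. If $p$ or $q$ is infinite, convergence follows from proposition 2.1(1). For finite $p,q$, statement (I) follows from theorem 4.3 and proposition 2.1(2). Statement (II) follows from theorem 5.4, applied with $\max\{p,q,3\}$ in place of $p$. QED
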